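Claude

*Autonomous unpublished manuscript*

UDC 519.21

# THE ORNSTEIN–UHLENBECK LIMIT OF STOCHASTIC APPROXIMATION WITH A HÖLDER REGRESSION FUNCTION: A CRITERION AND AN EXACT RECURRENCE CONDITION

We study a stochastic approximation procedure in $\mathbb R^d$, in continuous or discrete time, with gain $a_0r^{-\gamma}$, $0<\gamma\le1$. It is switched by an external regenerative process, for example an ergodic Markov process. Near the root, the regression function is Hölder of order $\alpha\in(1/2,1]$ with an integrable constant. Its average is differentiable at the root and satisfies the usual spectral condition. We assume that the integral of the Hölder constant over a regeneration cycle has tail $o(y^{-2/(1+\alpha)})$, which is automatic for $\alpha=1$. Then three statements are equivalent: the normed procedure converges to a stationary Ornstein–Uhlenbeck process; it is tight in the space of continuous paths; the procedure converges in probability and the noise at the root satisfies the invariance principle. The tail condition is exact. For every irreducible positive recurrent continuous-time chain on a countable space with at least two states, it is necessary for the nondegenerate Ornstein–Uhlenbeck limit of one explicit scalar procedure.

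Key words: stochastic approximation, regeneration, Hölder condition, Ornstein–Uhlenbeck process, necessary and sufficient conditions.

## 1. Introduction

The classical theory of asymptotic normality of stochastic approximation is presented in [14] and [11]. In the work [5], Chabanyuk, Khimka and Chernovol obtain an Ornstein–Uhlenbeck limit for a scalar continuous procedure with gain $a_0/r$. They assume uniformly ergodic Markov switching, a regression function with Lipschitz second derivative, and a global Lyapunov function.

More general sufficient conditions are known in discrete time. Fort [7] proves a central limit theorem on the event of convergence. For Markov noise, she requires solutions of the Poisson equation with more than two moments and a Hölder condition of order above $1/2$ in the parameter. Borkar, Chen, Devraj, Kontoyiannis and Meyn [4] prove a functional limit theorem for Lipschitz regression functions under the drift condition (DV3), which is stronger than geometric ergodicity. Zhang and Xie [17] obtain sharp Wasserstein rates for Lipschitz functions and uniformly ergodic chains. Gaussian limits for stochastic gradient descent without stationary moments are the subject of [12].

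Another approach transfers a limit theorem from the partial sums of the noise to the procedure. It is developed by Ruppert [15] and, for linear recursions with random coefficients, by Walk [16] and Berger [2]. Necessary conditions are known for the partial sums themselves. Glynn and Whitt [8, 9] give them for regenerative processes. X. Chen [6] shows that for ergodic Markov chains, boundedness in probability of the normed sums implies the central limit theorem.

This article determines how much recurrence is needed at each Hölder order $\alpha\in(1/2,1]$, and proves a necessary and sufficient condition for the limit under that much recurrence. The required cycle tail has order $2/(1+\alpha)<4/3$. The noise away from the root therefore need not satisfy a central limit theorem. The sufficiency part at $\alpha=1$ is close in spirit to the transfer results above. To our knowledge, the exact relation between smoothness and recurrence is new, as is the criterion in this generality. Chains controlled by the procedure, which [7] allows, are not treated.

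The proof replaces the Poisson equation by regeneration. We freeze the procedure on each cycle and divide the resulting martingale differences by a power of its running maximum. This gives one pathwise estimate at all distances from the root within a fixed neighbourhood.

Section 2 describes the model. Section 3 states the two theorems. Section 4 contains the lemmas, followed by the proofs of the theorems.

## 2. Problem formulation

Consider in $\mathbb R^d$ the procedure
$$\frac{du(r)}{dr}=a(\bar r)\,C(u(\bar r),x(r)),\quad r\ge1,\qquad a(r)=a_0r^{-\gamma},\quad a_0>0,\quad 0<\gamma\le1,\tag{1}$$
where the function $C$ and the process $x(r)$, $r\ge0$, are jointly measurable.

In the *continuous* procedure, $\bar r=r$ and every time $r\ge1$ is called admissible. In the *discrete* procedure, $\bar r=\lfloor r\rfloor$, $x(r)=x(\bar r)$, and only integer times are admissible. Then (1) interpolates $u(k+1)=u(k)+a(k)C(u(k),x(k))$.

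A solution is an absolutely continuous process on $[1,\infty)$, with nonrandom initial value, such that $u(r)$ is a measurable function of $r$ and of the path of $x$ before $r$. Uniqueness is not required.

Let $0\le T_0<T_1<\dots$ be finite random times, integer in the discrete case, with $\tau_i=T_i-T_{i-1}\ge1$. The *cycle* $\Gamma_i$ consists of $\tau_i$ and the path $x(T_{i-1}+r)$, $0\le r<\tau_i$. The delay $\Gamma_0$ consists of $T_0$ and the path before $T_0$. Put $\mathcal G_i=\sigma(\Gamma_0,\dots,\Gamma_i)$, with $\mathcal G_{-1}$ trivial. We assume:

**R.** For every $i\ge0$, the sequence $(\Gamma_{i+1},\Gamma_{i+2},\dots)$ has the law of $(\Gamma_1,\Gamma_2,\dots)$ and is independent of $\mathcal G_{i-1}\vee\sigma(T_i)$. Moreover, $\mu=E\tau_1<\infty$.

Adjacent cycles may be dependent. The stationary distribution is given by
$$\pi(g)=\frac1\mu E\int_{T_0}^{T_1}g(x(r))\,dr.\tag{2}$$

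*Remark 2.1.* By the splitting construction, R holds on an extended probability space for every positive Harris chain on a Polish space, with any initial law [1, Ch. VII], [13, Ch. 17]. Splitting the unit skeleton gives R for every càdlàg Markov process on a Polish space whose transition probabilities converge to $\pi$ in total variation from each point. No rate of convergence is needed.

We use the notation
$$C(u)=\pi(C(u,\cdot)),\qquad C_0(x)=C(0,x),\qquad S(r)=\int_0^rC_0(x(q))\,dq,$$
and suppose that $C_0(x(\cdot))$ is locally integrable almost surely. Put $\Theta(s,r)=\int_s^ra(\bar q)\,dq$. For admissible $s$, the *normed procedure* is
$$z_s(t)=\frac{u(r)}{\sqrt{a(r)}},\qquad\text{where }\Theta(s,r)=t,\quad t\ge0.\tag{3}$$

Let $\kappa=1/(2a_0)$ if $\gamma=1$, and $\kappa=0$ otherwise. Put $A=C'(0)$ and $B=A+\kappa\,\mathrm{Id}$. Let $w$ be a Brownian motion with covariance matrix $\Sigma\ge0$. The limit process will be
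$$\zeta(t)=\int_{-\infty}^te^{B(t-t')}\,dw(t').\tag{4}$$

We write $\mathcal C$ for spaces of continuous paths with locally uniform convergence. A family is *tight as $s\to\infty$* if it is tight along every sequence $s_k\to\infty$.

## 3. Criterion of asymptotic normality

**Theorem 1.** *Let R and the following conditions hold.*

**C1.** *$C_0\in L^1(\pi)$, and there are $\alpha\in(1/2,1]$, $\rho\in(0,1]$ and a measurable function $L\ge1$ with $\pi(L)<\infty$ such that*
$$|C(u,x)-C(u',x)|\le L(x)|u-u'|^\alpha,\qquad |u|,|u'|\le\rho.\tag{5}$$

**C2.** *The variables $\Lambda_i=\int_{T_{i-1}}^{T_i}L(x(r))\,dr$ satisfy*
$$P(\Lambda_1>y)=o(y^{-p}),\quad y\to\infty,\qquad p=\frac2{1+\alpha}.\tag{6}$$

**C3.** *The averaged function $C(u)$ vanishes and is differentiable at $0$, and all eigenvalues of $B$ have negative real parts.*

*Then, for any solution of (1), the following statements are equivalent.*

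*(i) For some $\Sigma\ge0$, $z_s\Rightarrow\zeta$ in $\mathcal C[0,\infty)$ as $s\to\infty$.*

*(ii) The family $z_s$ is tight in $\mathcal C[0,1]$ as $s\to\infty$.*

*(iii) $u(s)\to0$ in probability and, for some $\Sigma\ge0$,*
$$m^{-1/2}S(m\,\cdot)\Rightarrow w\quad\text{in }\mathcal C[0,\infty),\qquad m\to\infty.\tag{7}$$

*The matrices $\Sigma$ in (i) and (iii) coincide.*

The next theorem shows that (6) cannot be weakened for any individual countable chain.

**Theorem 2.** *Let $x$ be an irreducible positive recurrent continuous-time Markov chain on a countable space, let $o\ne o'$ be two states, and let $x(0)=o$. Put $T_0=0$ and $T_i=\inf\{r\ge T_{i-1}+1:x(r)=o\}$. Take any $\alpha\in(1/2,1)$, any $L\ge1$ with $\pi(L)<\infty$, and any gain as in (1). Define, for $u\in\mathbb R$,*
$$\begin{gathered}C(u,x)=f(x)-(1+\kappa)u+g(x)\min(|u|,1)^\alpha,\\ f=\pi(o')\mathbf 1_{\{o\}}-\pi(o)\mathbf 1_{\{o'\}},\qquad g=\frac{\pi(o)}{\pi(L)}L-\mathbf 1_{\{o\}}.\end{gathered}\tag{8}$$
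*Then R, C3 and C1 (with a constant multiple of $L$) hold, and every solution of the continuous procedure satisfies (iii) with $\Sigma>0$. It satisfies (i) with some $\Sigma>0$ if and only if (6) holds.*

*Remark 3.1.* For $\alpha=1$, condition C2 follows from $E\Lambda_1=\mu\pi(L)<\infty$. For bounded $L$, it holds for all $\alpha>1/2$ as soon as $E\tau_1^{4/3}<\infty$. Suppose that in Theorem 2 we have $P(\Lambda_1>y)\asymp y^{-p'}$ with $p<p'<2$. Then (i) holds, although for every $u\neq0$ the cycle integral of $C(u,\cdot)-C(u)$ has infinite variance.

*Remark 3.2.* The series scheme of [5] is $u^\varepsilon(t)=u(t/\varepsilon^2)$ with $d=\gamma=1$. Its normed procedure is
$$v^\varepsilon(t)=\varepsilon^{-1}\sqrt t\,u^\varepsilon(t)=\sqrt{a_0}\,z_s\big(a_0\log(t/t_0)\big),\qquad s=t_0/\varepsilon^2.$$
Thus (i) gives the limit generator found there,
$$t^{-1}\Big[\tfrac12a_0^2\Sigma\,\varphi''(v)+\big(a_0A+\tfrac12\big)v\,\varphi'(v)\Big].$$
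The work [5] uses functions bounded in $x$, so C1 holds with $\alpha=1$ and constant $L$. Uniform ergodicity gives (7), and the Lyapunov conditions are imposed there to ensure $u\to0$. If a nonrandom initial value $v^\varepsilon(t_0)\to v_0$ is prescribed instead, Lemma 8 below gives the same diffusion started at $v_0$.

*Remark 3.3.* In [4, Theorem 1], almost sure convergence is obtained under a geometric drift condition, which also gives (7). When the limit point satisfies C3 and the gain is as in (1), Theorem 1 therefore yields the functional limit without (DV3). We make no claim about convergence of moments, which can fail in this situation [4].

*Remark 3.4.* Theorem 1 is false for $\alpha=1/2$. Take the continuous procedure with $x(r)=r \bmod 2\pi$, $a(r)=1/r$, $u(1)=(\sin1,0)$ and
$$C(u,x)=\Big(\cos x-u_1,\ \sqrt{u_1^+}\,\sin x-u_2\Big).$$
Then $u_1=r^{-1}\sin r$ and $(ru_2)'=r^{-1/2}(\sin r)_+^{3/2}$. So (iii) holds with $\Sigma=0$, while $\sqrt r\,u_2(r)$ tends to a positive constant.

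## 4. Properties of the normed procedure

Conditions R and C1–C3 are assumed in all lemmas. The time $s$ tends to infinity through admissible values, and
$$n=n(s)=1/a(s),\qquad b=n^{1/p}=n^{(1+\alpha)/2}.$$
"With high probability" (w.h.p.) means with probability tending to one. Constants $K$ may change from line to line. They never depend on $s$ or on the parameters $\delta,\delta',N$ introduced below.

Let $i(r)=\min\{i\ge0:T_i>r\}$, and put
$$Z_i=S(T_i)-S(T_{i-1}),\qquad Y_k=\sum_{i=1}^kZ_i,\qquad M_i=\max_{T_{i-1}\le r\le r'\le T_i}|S(r')-S(r)|.$$
By (2), $EZ_1=0$ and $EM_1<\infty$. The event $\{i(s)=k\}$ depends only on $T_0,\dots,T_k$. Hence the cycles following $\Gamma_{i(s)}$ have the law of $(\Gamma_1,\Gamma_2,\dots)$.

For a monotone weight $g\ge0$, integration by parts gives
$$\Big|\int_s^rg\,dF\Big|\le2\sup_{[s,r]}g\cdot\max_{[s,r]}|F-F(s)|,\tag{9}$$
and the same holds for sums.

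An interval $I$ contains at most $|I|+1$ of the points $T_i$. Also, $T_i$ is independent of the later cycles. Therefore, for $F\ge0$,
$$\begin{aligned}E\sum_{i\ge2}\mathbf 1\{T_{i-2}\in I\}F(\Gamma_{i-1},\Gamma_i)&\le(|I|+1)\,EF(\Gamma_1,\Gamma_2),\\ E\sum_{i\ge1}\mathbf 1\{T_i\in I\}F(\Gamma_i)&\le(|I|+1)\,EF(\Gamma_1),\\ E[F(\Gamma_{i(s)});\,T_0\le s]&\le2E[\tau_1F(\Gamma_1)].\end{aligned}\tag{10}$$
For the last two bounds, fix the value of the cycle, of length $\tau$, and count the points $T_{i-1}$ in $I-\tau$ or in $(s-\tau,s]$. In particular, $\tau_{i(s)}$, $\Lambda_{i(s)}$ and $M_{i(s)}$ are $O_P(1)$.

The first lemma concerns the noise alone. It is a functional counterpart, for one-dependent cycles, of results in [6, 8].

**Lemma 3.** *Let $W_s(v)=n^{-1/2}(S(s+nv)-S(s))$. If $W_s$ is tight in $\mathcal C[0,1]$, then (7) holds for some $\Sigma$. If (7) holds, then $W_s\Rightarrow w$ and*
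$$P(M_1>y)=o(y^{-2}),\tag{11}$$
$$P\Big(\max_{k\le m}|Y_k|>y\sqrt m\Big)\le Ky^{-2}\qquad(m\ge1,\ y>0).\tag{12}$$

*Proof.* Put $V_m(v)=m^{-1/2}(S(T_0+mv)-S(T_0))$. The process $W_s$ is a copy of $V_n$ preceded by a piece whose duration and oscillation are $o_P(1)$. The process in (7) is related to $V_m$ in the same way. Moreover, $V_{km}(v)=k^{-1/2}V_m(kv)$ for $k>0$, and $n(s+1)/n(s)\to1$. So it suffices to assume that $V_m$ is tight on every compact interval, and to prove (11), (12) and convergence of $V_m$ to a Brownian motion.

Almost surely $T_m/m\to\mu$ and $\max_{i\le m}\tau_i=o(m)$. Tightness thus gives $\max_{i\le m}M_i=o_P(\sqrt m)$. The variables $M_2,M_4,\dots$ are independent and identically distributed, so (11) follows.

Write $Y_m^*=\max_{k\le m}|Y_k|$. Choose $y_0$ with $P(Y_m^*>y_0\sqrt m)\le1/2$ for all $m$. The first $2km$ summands contain $k$ independent blocks of length $m$. Hence
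$$\big(1-P(Y_m^*>2y_0\sqrt{2km})\big)^k\ge1/2,$$
which proves (12).

Next, $m^{-1/2}Y_{\lfloor mv\rfloor}-V_m(\mu v)\to0$ in probability. By one-dependence, every limit point of $V_m$ has stationary independent increments. Being continuous, it is a Brownian motion with drift. It remains to identify its parameters.

Put $Z_i^y=Z_i\mathbf 1\{|Z_i|\le y\}$, and take $y=\sqrt m$. By (11), w.h.p. the truncation changes none of the first $m$ summands. Let $F(v)$ be the probability that one of the first $m$ truncated partial sums exceeds $v\sqrt m$ in norm. Stopping at the first such sum and skipping one summand gives
$$F(v+v'+2)\le F(v)F(v').$$
This is the argument of Hoffmann-Jørgensen [10]. Together with (12), it gives exponential tails uniformly in large $m$. So the first two moments of the normed truncated sums converge along every weakly convergent subsequence.

By (11), $\epsilon(y):=yE[|Z_1|;|Z_1|>y]\to0$. Since $\sqrt m\,|EZ_1^{\sqrt m}|\le\epsilon(\sqrt m)$, the drift is zero.

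For a bounded real function $g$ of a cycle, put
$$Q(g)=\operatorname{Var}g(\Gamma_1)+2\operatorname{Cov}(g(\Gamma_1),g(\Gamma_2))=\lim_{k\to\infty}k^{-1}\operatorname{Var}\sum_{i=1}^kg(\Gamma_i)\ge0.$$
Fix a unit vector $e$ and let $g_y(\Gamma_i)=e\cdot Z_i^y$. The variance of the normed truncated sum in direction $e$ is $Q(g_{\sqrt m})+O(m^{-1/2})$. For $y'>y$, expanding the quadratic form gives
$$Q(g_{y'})\ge Q(g_y)+Q(g_{y'}-g_y)-K\epsilon(y)\ge Q(g_y)-K\epsilon(y).$$
Thus $Q(g_y)$ has a limit in $[0,\infty]$. All limit points of $V_m$ therefore have the same covariance. □

A *window* is a nonrandom interval $I=[s,s']$ with $s$ admissible and $s'\le s+hn$, where $h$ is a fixed constant. Quantities attached to a window are formed with its own left endpoint. Constants may depend on $h$.

We also need a chain of windows leading back from $s$. By C3, there are numbers $\kappa<c_1<c$ and an inner product norm with $|e^{At}|\le e^{-ct}$ for $t\ge0$. We use this norm from now on, multiplying $L$ by a constant and decreasing $\rho$ if necessary.

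Put $J=\lceil(\log n)/(2c_1)\rceil$. For $0\le j\le J$, let $s_j$ be the largest admissible time with $\Theta(s_j,s)\ge j$. Write $n_j=n(s_j)$ and $I_j=[s_j,s_{j-1}]$. If $\gamma<1$, then $s_J/s\to1$. If $\gamma=1$, then $s_j\sim se^{-2\kappa j}$. In both cases the $I_j$ are windows with a common $h$ and, uniformly in $j$,
$$\Theta(s_j,s_{j-1})\to1,\qquad s_{j-1}\le Ks_j,\qquad n_j\asymp ne^{-2\kappa j},\qquad n_J^{-1/2}\le Ke^{-(c_1-\kappa)J}.\tag{13}$$
In particular, $s_J\to\infty$.

A family of random variables $\xi_I\ge0$ is called *tame* if
$$\max_{1\le j\le J}e^{-\epsilon j}\xi_{I_j}=O_P(1)\qquad\text{for every }\epsilon>0.$$
Sums and positive powers of tame families are tame. By the union bound, a family is tame if $P(\xi_I>y)\le Ky^{-\beta}$ for some $\beta>0$, uniformly over late windows.

All pathwise estimates on a window $[s,s']$ are understood on the event $\{T_0\le s\}$. This is harmless, since $T_0\le s_J$ w.h.p.

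**Lemma 4.** *Let (11) hold, and put $H_i=M_i+\Lambda_i^{p/2}$. Then*
$$H_I=n^{-1/2}\max_{i(s)\le i\le i(s')}H_i$$
*is tame and tends to zero in probability. If (7) holds, then $n^{-1/2}\max_{r\in I}|S(r)-S(s)|$ is also tame.*

*Proof.* We have $P(H_1>y)=o(y^{-2})$ and $H_{i(s)}=O_P(1)$. At most $hn+1$ further cycles enter the maximum, so $H_I=o_P(1)$.

By the strong law, w.h.p. $T_{i(r)}\le2r$ for all $r\ge s_J$. A cycle entering $H_{I_j}$ then ends in $(s_j,Ks_j]$. There are two possibilities. Either it is the cycle covering $s=s_0$, and $n_0\le Kn_j$; or it ends in some $I_k$ with $k\le j$, and $n_k\le Kn_j$. Consequently,
$$\max_je^{-\epsilon j}H_{I_j}\le Kn_0^{-1/2}H_{i(s)}+K\max_k\Big(e^{-\epsilon k}n_k^{-1/2}\max_{i\ge1:\,T_i\in I_k}H_i\Big).$$
By the second bound in (10), the last maximum exceeds $y$ with probability at most $Ky^{-2}\sum_ke^{-2\epsilon k}$. So $H_I$ is tame.

The last assertion follows from (12) and the bound
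$$\max_{r\in I}|S(r)-S(s)|\le2\sqrt n\,H_I+\max_{k\le hn}|Y_{i(s)+k}-Y_{i(s)}|.\qquad□$$

The central estimate concerns the function
$$G(u,x)=C(u,x)-C_0(x)-C(u).$$
It satisfies $G(0,x)=0$, $\pi(G(u,\cdot))=0$, and (5) with $KL$ in place of $L$. On a window, put
$$\Phi(r)=\int_s^rG(u(\bar q),x(q))\,dq,\qquad U(r)=n^{-1/2}+\max_{[s,r]}|u|.$$

**Lemma 5.** *Let (11) hold. There is a tame family $\eta_I$, tending to zero in probability uniformly over solutions, such that*
$$|\Phi(r)|\le\eta_I\,b\,U(r)^\alpha=\eta_I\sqrt n\,\big(\sqrt n\,U(r)\big)^\alpha\tag{14}$$
*simultaneously for all $r\in I$ with $\max_{[s,r]}|u|\le\rho$.*

*Proof.* Integrating the tail in (6), and using $E\Lambda_1<\infty$ when $p=1$, we get
$$nE[\Lambda_1;\Lambda_1>b]=o(b),\qquad nE[\Lambda_1^\beta;\Lambda_1\le b]=o(b^\beta)\quad(\beta>p).\tag{15}$$
The same holds for $\Lambda_i'=\Lambda_{i-1}+\Lambda_i$. Put also $M_i'=M_{i-1}+M_i$. Let $\sum^*$ denote summation over $i\ge2$ with $T_{i-2}\in I$.

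Fix $r$ as in the statement and write $U=U(r)$. Call cycle $i$ *inner* if $s\le T_{i-2}$ and $T_i\le r$. At most three other cycles meet $[s,r)$. Their contribution to $\Phi(r)$ is at most $KbU^\alpha H_I^{2/p}$.

*Freezing.* On inner cycle $i$ we replace $u(\bar q)$ by $u(T_{i-2})$. By (1), (5), (9) and the inequality $U\ge n^{-1/2}$,
$$\begin{aligned}|u(\bar q)-u(T_{i-2})|&\le\min\big\{2U,\ Kn^{-1}(M_i'+\Lambda_i'U^\alpha)\big\}\\&\le KU\big(n^{-1/2}M_i'+\min\{1,\Lambda_i'/b\}\big).\end{aligned}$$
The total error is therefore at most $KbU^\alpha(\eta_1+\eta_2)$, where
$$\eta_1=n^{-1/2-\alpha}\sum\nolimits^*\Lambda_i(M_i')^\alpha,\qquad\eta_2=\sum\nolimits^*\min\big\{\Lambda_i'/b,\ (\Lambda_i'/b)^{1+\alpha}\big\}.$$
Since $1+\alpha>p$, the bounds (10) and (15) give $E\eta_2\to0$.

For $X=\Lambda_2(M_2')^\alpha$ we have
$$P(X>m^{1/2+\alpha})\le P(\Lambda_2>m^{1/p})+P(M_2'>\sqrt m)=o(1/m).$$
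Thus $P(X>y)=o(y^{-\beta})$ with $\beta=2/(1+2\alpha)$. Here $\beta<1$ because $\alpha>1/2$, so $E\min(X/y,1)=o(y^{-\beta})$. By (10),
$$P(\eta_1>v)\le Kn\,E\min\big(X/(vn^{1/\beta}),1\big).$$
The right side is at most $Kv^{-\beta}$ and tends to zero for each $v>0$.

*The frozen sum.* If $T_{i-2}\in I$ and $|u(T_{i-2})|\le\rho$, put
$$D_i=U(T_{i-2})^{-\alpha}\int_{T_{i-1}}^{T_i}G(u(T_{i-2}),x(q))\,dq.$$
Otherwise put $D_i=0$. Then $|D_i|\le K\Lambda_i$, and $D_i$ is $\mathcal G_i$-measurable. The cycle $\Gamma_i$ is independent of $\mathcal G_{i-2}$, so (2) gives $E[D_i\mid\mathcal G_{i-2}]=0$. The sums over even and over odd indices are therefore martingales.

Let $\eta_3=b^{-1}\max_m|\sum_{i\le m}D_i|$. Split $D_i$ according to whether $\Lambda_i\le b$, and centre both parts conditionally on $\mathcal G_{i-2}$. Apply Doob's $L^2$ inequality to the first part and the triangle inequality to the second. With (10) and (15), this gives
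$$E\eta_3\le Kb^{-1}\Big(\big(nE[\Lambda_1^2;\Lambda_1\le b]\big)^{1/2}+nE[\Lambda_1;\Lambda_1>b]\Big)\to0.$$
The weights $U(T_{i-2})^\alpha$ are nondecreasing in $i$. By (9), the frozen sum over the inner cycles is at most $2bU^\alpha\eta_3$.

Thus (14) holds with $\eta_I=K(H_I^{2/p}+\eta_1+\eta_2+\eta_3)$, which does not depend on $r$. Each term is tame and is $o_P(1)$, and the probability bounds do not involve the solution. □

For $\alpha<1$, the estimate (14) is sublinear in $U$ and can be iterated directly. For $\alpha=1$, large cycles must be treated separately.

**Lemma 6.** *Let $\alpha=1$ and $\delta>0$. For $N\ge1$ put*
$$\ell(r)=L(x(r))\,\mathbf 1\{r\ge T_0,\ \Lambda_{i(r)}>N\},\qquad\lambda_j=n_j^{-1}\int_{I_j}\ell(r)\,dr.$$
*If $N$ is large enough, there is a tame family $\xi_I$ such that, for $r$ as in Lemma 5,*
$$|\Phi(r)|\le\delta nU(r)+K\int_s^r\ell(q)U(q)\,dq+\sqrt n\,\xi_I.\tag{16}$$
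*Moreover, w.h.p.,*
$$\sum_{k=1}^j\lambda_k\le\delta j,\qquad\sum_{k=J-j+1}^J\lambda_k\le\delta j\qquad\text{for all }1\le j\le J.\tag{17}$$

*Proof.* Put $e_N=E[\Lambda_1;\Lambda_1>N]$, so that $e_N\to0$. Cycles with $\Lambda_i>N$ contribute at most $K\int_s^r\ell U$ to $\Phi(r)$.

For the other cycles we repeat the preceding proof, noting that $U\le2$. Those that are not inner contribute at most $KN$. The freezing error is at most $KNn^{-1}\sum^*(M_i'+\Lambda_i')$, whose mean is at most $KN$.

The conditional means of $D_i\mathbf 1\{\Lambda_i\le N\}$ have norm at most $Ke_N$, and at most $hn+1$ of them are nonzero. After conditional centring, the maximal partial sum has $L^2$ norm at most $KN\sqrt n$. By (9), we obtain (16) with $E\xi_I\le KN$, provided $Ke_N\le\delta$.

To prove (17), fix $\delta'>0$ and take $N$ with $e_N<\delta'$. Set $\ell=0$ at negative times. We claim that w.h.p., for all $r\ge s_J$ and $m\ge n_J/2$,
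$$\int_0^r\ell\le2\delta'r,\qquad\int_{s_J}^{s_J+m}\ell\le2\delta'm,\qquad\int_{s-m}^s\ell\le8\delta'm.\tag{18}$$
The first bound follows from the strong law, since $\tau_i\ge1$. The second follows from the strong law for the cycles after $i(s_J)$, together with $\Lambda_{i(s_J)}=O_P(1)$.

For the third, it suffices to obtain the bound $4\delta'm$ when $m$ is a power of two. Cycle $i(s)$ contributes $O_P(1)$. By (10), the probability that some cycle ending in $[s-m,s]$ has $\Lambda_i>\delta'm$ is at most
$$(m+1)P(\Lambda_1>\delta'm).$$
Outside this event, cycle $i(s-m)$ contributes at most $\delta'm$, unless it is cycle $i(s)$. The remaining contribution is bounded by the sum of $\Lambda_i\mathbf 1\{N<\Lambda_i\le\delta'm\}$ over the $m$ cycles following $i(s-m)$. By Chebyshev's inequality and one-dependence, this sum exceeds $2\delta'm$ with probability at most
$$3(\delta')^{-2}m^{-1}E[\Lambda_1^2;\Lambda_1\le\delta'm].$$
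Both probability bounds are summable over the powers of two, because $E\Lambda_1<\infty$. Since $n_J\to\infty$, the claim follows.

Now let $[r,r']$ be the union of $j$ consecutive windows $I_k$, with $r=s_J$ or $r'=s$. Then $r'-r\ge n_J/2$, and the corresponding sum of the $\lambda_k$ is at most $K\int_r^{r'}a\ell$. If $r'\le2r$, use the second or third bound in (18). If $r'>2r$, cut the interval into pieces $[q,q']$ with $2\le q'/q\le4$, and use the first bound on each. In both cases,
$$\int_r^{r'}a\ell\le K\delta'\int_r^{r'}a\le K\delta'j.$$
Taking $\delta'$ small proves (17). □

On a window, equation (1) can be written as
$$u(r)=u(s)+\int_s^ra(\bar q)Au(q)\,dq+\int_s^ra(\bar q)\,dS(q)+\Delta(r).\tag{19}$$
Let $\omega(y)$ be the supremum of $|C(u)-Au|/|u|$ over $0<|u|\le\min(y,\rho)$. By C3, $\omega(0+)=0$. As long as $\max_{[s,r]}|u|\le\rho$, inequality (9) gives
$$|\Delta(r)|\le2n^{-1}\max_{[s,r]}|\Phi|+K\big(\omega(U(r))+n^{-1}\big)U(r).\tag{20}$$
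The term $n^{-1}U(r)$ arises only in discrete time, where
$$\int_s^r(u(q)-u(\bar q))\,dq=\tfrac12(u(\bar r)-u(s))+\tfrac12(r-\bar r)(u(r)-u(\bar r)).$$
If $F(r)$ is the sum of the last two terms of (19), variation of constants gives
$$|u(r)-e^{A\Theta(s,r)}u(s)|\le K\max_{[s,r]}|F|.\tag{21}$$

**Lemma 7.** *Statement (iii) implies $\sqrt n\,u(s)=O_P(1)$.*

*Proof.* Fix a small $\delta>0$, and choose $0<\rho_0\le\rho$ with $\omega(2\rho_0)\le\delta$. If $\alpha=1$, take $\ell$ from Lemma 6. If $\alpha<1$, put $\ell=0$. Then (17) is trivial, and (16) follows from (14) with the tame family $\xi_I=\delta^{-\alpha/(1-\alpha)}\eta_I^{1/(1-\alpha)}$.

We work on the event where (17) holds, $T_0\le s_J$ and $|u(s_J)|<\rho_0$. Its probability tends to one. Follow the procedure from $s_J$ until time $s$, or until $|u|$ first reaches $\rho_0$.

By (16), (20), (21) and Lemma 4, on $I_j$ we have
$$|u(r)|\le e^{-c\Theta(s_j,r)}|u(s_j)|+K\delta U(r)+\frac K{n_j}\int_{s_j}^r\ell U+\frac{\xi_j}{\sqrt{n_j}}.\tag{22}$$
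Here $\xi_j\ge1$ are the values on $I_j$ of a new tame family. For $K\delta\le1/2$, Gronwall's inequality gives
$$U(r)\le e^{K\lambda_j}\big(2|u(s_j)|+4n_j^{-1/2}\xi_j\big).\tag{23}$$
Substituting this into (22) and using (13), we get, for large $s$,
$$|u(s_{j-1})|\le e^{-c+K(\delta+\lambda_j)}|u(s_j)|+Ke^{K\lambda_j}n_j^{-1/2}\xi_j.$$

Iterate this inequality. Use the second bound of (17) for the initial term and the first bound for the others. This yields
$$|u(s_j)|\le e^{-(c-K\delta)(J-j)}|u(s_J)|+K\sum_{k=j+1}^Je^{-c(k-j)+K\delta k}\,n_k^{-1/2}\xi_k.\tag{24}$$
Choose $\delta$ so small that all exponents $K\delta$ in this proof are below $\min\{c-c_1,c_1-\kappa\}/4$.

By (17), $\lambda_j\le\delta\min\{j,J-j+1\}$. Hence (23) and (24) show that, throughout the time considered,
$$|u(r)|\le K|u(s_J)|+KJe^{(c_1-\kappa)J/2}\,n_J^{-1/2}\max_{k\le J}\xi_k.$$
The right side tends to zero in probability, by (iii), (13) and tameness. Since $u$ is continuous, w.h.p. the level $\rho_0$ is not reached on $[s_J,s]$.

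We may therefore take $j=0$ in (24). Since $\sqrt n\le e^{c_1J}$ and $\sqrt{n/n_k}\le Ke^{\kappa k}$,
$$\sqrt n\,|u(s)|\le\rho_0+K\sum_{k=1}^Je^{-(c_1-\kappa)k}\xi_k=O_P(1).\qquad□$$

**Lemma 8.** *Let (7) hold and $z_s(0)=O_P(1)$. The solution may depend on $s$, and may be started at time $s$. Then*
$$z_s(t)-e^{Bt}z_s(0)\Rightarrow\int_0^te^{B(t-t')}\,dw(t')\quad\text{in }\mathcal C[0,\infty).$$

*Proof.* Fix $t_1>0$ and define $r(t)$ by $\Theta(s,r(t))=t$. Uniformly on $[0,t_1]$,
$$na(r(t))\to e^{-2\kappa t},\qquad\frac{r(t)-s}n\to\int_0^te^{2\kappa t'}dt'.$$
In particular, $[s,r(t_1)]$ is a window. The weights $na(\bar q)$ are monotone. Integration by parts and the convergence $W_s\Rightarrow w$ therefore give
$$N_s(t):=\sqrt n\int_s^{r(t)}a(\bar q)\,dS(q)\Rightarrow\int_0^te^{-\kappa t'}\,dw(t').$$
Indeed, the limit is centred Gaussian with independent increments and covariance rate $e^{-4\kappa t}e^{2\kappa t}\Sigma$.

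Let $y_s$ solve
$$y_s(t)=z_s(0)+\int_0^tAy_s(t')\,dt'+N_s(t).$$
Its maximum on $[0,t_1]$ is $O_P(1)$. Up to the time when $\sqrt n|u|$ reaches any fixed level, (14) and (20) give $\sqrt n\max|\Delta|=o_P(1)$. Up to that time, (19) and Gronwall's inequality then give
$$\max_t|\sqrt n\,u(r(t))-y_s(t)|=o_P(1).$$
It follows that the upper limit of the probability of reaching the level tends to zero as the level grows. The approximation thus holds on all of $[0,t_1]$. Hence $z_s(t)=e^{\kappa t}y_s(t)+o_P(1)$ uniformly, and solving the linear equation proves the lemma. □

**Proof of Theorem 1.** The implication (i)⇒(ii) is immediate.

*(iii)⇒(i).* Fix $m>0$, and let $s'$ be the largest admissible time with $\Theta(s',s)\ge m$. Then $z_s(t)=z_{s'}(t+m+o(1))$. By Lemmas 7 and 8, this is the sum of $e^{B(t+m+o(1))}z_{s'}(0)$ and a process converging in law to
$$\int_{-m}^te^{B(t-t')}\,dw(t').$$
As $m\to\infty$, this integral converges to $\zeta$. By C3 and Lemma 7, the first summand tends to zero in probability, uniformly in $t\ge0$, when $s\to\infty$ and then $m\to\infty$. Statement (i) follows from the approximation theorem for weak convergence [3, Theorem 3.2].

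*(ii)⇒(iii).* Tightness of $z_s(0)$ gives $u(s)\to0$ in probability. Since $\Theta(s,s+n)\le1$, the processes $\tilde z_s(v)=\sqrt n\,u(s+nv)$ are tight in $\mathcal C[0,1]$. For $s\le r\le r'\le s+n$, equation (1) gives
$$S(r')-S(r)=\int_r^{r'}\frac{du(q)}{a(\bar q)}-\int_r^{r'}\big[C(u(\bar q),x(q))-C_0(x(q))\big]\,dq.\tag{25}$$
By (9), the first integral is at most $K\sqrt n$ times the oscillation of $\tilde z_s$ on the corresponding interval.

Consider the $m=\lfloor n/(2\mu)\rfloor$ cycles following $i(s)$. W.h.p. they lie in $[s,s+n]$. Their maximal length is $o_P(n)$, and their maximal $\Lambda_i$ is $o_P(b)$ by (6). Uniformly over subintervals of these cycles, the first integral in (25) is therefore $o_P(\sqrt n)$. The second is $o_P(b)\,O_P(n^{-\alpha/2})=o_P(\sqrt n)$. So the maximal $M_i$ is $o_P(\sqrt n)$, and (11) follows as in Lemma 3.

Lemma 5 is now available, and gives $\max_{[s,s+n]}|\Phi|=o_P(\sqrt n)$. By (25),
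$$W_s(v)=n^{-1/2}\int_s^{s+nv}\frac{du(q)}{a(\bar q)}-n^{-1/2}\int_s^{s+nv}C(u(\bar q))\,dq+o_P(1)$$
uniformly on $[0,1]$. The modulus of continuity of the first term is at most $K$ times that of $\tilde z_s$. The second term has Lipschitz constant $O_P(1)$, since $|C(u)|\le K|u|$ near zero. Thus $W_s$ is tight, and Lemma 3 gives (7).

Finally, the law of $\zeta$ determines $\Sigma$ through its quadratic variation. So the matrices in (i) and (iii) agree. □

**Proof of Theorem 2.** By the strong Markov property, each cycle is independent of the past. Positive recurrence gives $\mu<\infty$, so R holds. We have $\pi(f)=\pi(g)=0$ and $|g|\le L$. Hence C1 and C3 hold, with $B=-1$. Solutions exist; for example, one can take the largest solution of the scalar equation.

A cycle spends time at most $1$ at $o$. The time it spends at $o'$ has an exponential tail, by irreducibility. Thus $EM_1^2<\infty$, and Donsker's theorem with a time change gives (7) with $\Sigma=EZ_1^2/\mu$. With positive probability the chain stays at $o$ throughout $[0,1]$, and then $Z_1=f(o)\ne0$. So $\Sigma>0$.

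To prove that $u(s)\to0$, put $\varphi(u)=\min(|u|,1)^\alpha$ and write
$$u(s)=e^{-(1+\kappa)\Theta(1,s)}u(1)+\int_1^se^{-(1+\kappa)\Theta(r,s)}a(r)\big[f(x(r))+g(x(r))\varphi(u(r))\big]\,dr.$$
The kernel has total mass at most one, and its mass on any fixed interval tends to zero. The law of $x(r+\cdot)$ is at most $\pi(o)^{-1}$ times the stationary law. Hence $g(x(r))$ is uniformly integrable, $\sup_rE|u(r)|<\infty$, and
$$E\max_{[r,r+m]}|u-u(r)|\le Kma(r).$$

Cut the integral into intervals of fixed length $m$, and freeze the kernel and $\varphi(u)$ on each. Since $\varphi$ is bounded and uniformly continuous, the total error tends to zero in $L^1$. Therefore
$$\limsup_{s\to\infty}E|u(s)|\le\frac1{\pi(o)\,m}E_\pi\Big(\Big|\int_0^mf(x(r))\,dr\Big|+\Big|\int_0^mg(x(r))\,dr\Big|\Big).$$
The right side tends to zero as $m\to\infty$, by the mean ergodic theorem. This proves (iii). If (6) holds, Theorem 1 now gives (i).

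Conversely, let (i) hold with some $\Sigma>0$. Let $\mathcal E_s$ be the event that $1\le\sqrt n\,u\le2$ throughout $[s,s+n]$. The law of $e^{-\kappa t}\zeta(t)$ has full support in $\mathcal C[0,1]$, so $\liminf P(\mathcal E_s)>0$.

Consider again the $m=\lfloor n/(2\mu)\rfloor$ cycles following $i(s)$. W.h.p. they lie in $[s,s+n]$, and each spends time at most $n^{1/4}$ in $\{o,o'\}$. Their maximal length is $o_P(n)$. By tightness, the maximal oscillation of $\sqrt n\,u$ over one of these cycles is $o_P(1)$.

Call such a cycle a *trial* if $\sqrt n\,u(T_{i-1})\in[1,2]$. Call it a *success* if, in addition, $\Lambda_i>b$. W.h.p. we have $\sqrt n\,u\in[1/2,3]$ during every trial. Since $a(r)\asymp1/n$ on $[s,s+n]$, formula (8) then gives, uniformly over successes,
$$\sqrt n\,\big(u(T_i)-u(T_{i-1})\big)\ge\frac{\Lambda_i}{Kb}-Kn^{-1/4}-\frac{K\tau_i}n\ge\frac1K-o_P(1).$$
This is incompatible with the oscillation bound. So the probability of at least one success tends to zero.

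On the other hand, whether cycle $i$ is a trial not preceded by a success is determined at time $T_{i-1}$, and $\Lambda_i$ is independent of that past. Summing over the position of the first success gives
$$\begin{aligned}P(\text{some success})&=P(\Lambda_1>b)\;E\,\#\{\text{trials not preceded by a success}\}\\&\ge P(\Lambda_1>b)\,m\,\big(P(\mathcal E_s)-o(1)\big).\end{aligned}$$
Hence $nP(\Lambda_1>n^{1/p})\to0$, which is (6). □

## 5. Conclusion

Under R and C1–C3, the stationary Ornstein–Uhlenbeck limit holds exactly when the procedure converges in probability and the noise at the root satisfies the invariance principle. Tightness of the normed paths alone forces this limit. In that case
$$\frac{u(s)}{\sqrt{a(s)}}\Rightarrow N(0,\Sigma_0),\qquad B\Sigma_0+\Sigma_0B^{\mathsf T}+\Sigma=0.$$

At Hölder order $\alpha\in(1/2,1)$, the recurrence required is the cycle tail $o(y^{-2/(1+\alpha)})$. Its sufficiency is proved for all processes satisfying R, and its necessity, in the sense of Theorem 2, for countable continuous-time chains. At $\alpha=1$, no recurrence condition beyond R and $\pi(L)<\infty$ is needed. The case in which the switching depends on the procedure is left open.
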